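# Almost Sure Stalling of the Minimal Residual Method for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact policy iteration (iPI) solves a discounted Markov decision process by passing each policy evaluation system $(I-\gamma P)V=g$ to an iterative solver. One recommended solver is the minimal residual (MR) method, that is, GMRES restarted after every step. Its convergence theory requires the symmetric part of $I-\gamma P$ to be positive definite. This usually fails for large $\gamma$, yet Gargiani et al. observed convergence without it. We ask whether MR then still converges for typical data, and we show that it does not. For almost every stochastic matrix of any size, and every $\gamma$ close enough to one, the MR residual stays bounded away from zero for almost every cost vector. The failure carries over to iPI, whatever the inner stopping rule. For every stochastic matrix, MR fails on an open set of costs as soon as the symmetric part is indefinite. For almost every stochastic matrix and $\gamma$ near one, so does restarted GMRES with any restart length below the number of states. Finally, for rank-one chains we compute the probability and the rate of convergence exactly, which shows how the failure can escape numerical tests.

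## 1 Introduction

On a large Markov decision process (MDP), most of the cost of policy iteration lies in evaluating policies. Inexact policy iteration reduces this cost by running an iterative linear solver until a residual test is met [6, 7]. It is the basis of the solver madupite [8].

Gargiani, Sieber, Balta, Liao-McPherson and Lygeros [7] compare several inner solvers and favor the minimal residual method and GMRES. MR is attractive because it has no parameters and stores no Krylov basis. It converges whenever the coefficient matrix has a positive definite symmetric part [3, 13]. As shown in [7, Section 4.2.3], for policy evaluation this means $\gamma<1/\lambda_{\max}((P+P^\top)/2)$, which in general excludes the large discount factors that motivate iPI. On a test problem with 500 states, however, MR converged for every discount factor tried, and the authors suggest that the condition can be restrictive.

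Beyond this threshold there are residuals that MR leaves unchanged. They lie on a quadric, which has measure zero, so they do not contradict the experiment. This raises a natural question: *does MR evaluate a policy correctly for almost every cost vector?*

Exact stagnation of GMRES is studied in [11, 15], and matrices on which restarted GMRES follows a prescribed residual curve are constructed in [14]. These results concern specially chosen data. The work closest to ours is that of Embree [4], who treats restarted GMRES as a nonlinear dynamical system and exhibits small matrices with large regions of failure. More recently, He [10] determined the worst-case asymptotic rate of MR for symmetric and shifted skew-symmetric matrices. Colbrook, Stepaniants and Townsend [2] studied the limiting residual directions of restarted Krylov methods, and [1] uses the MR dynamics to study sharp rates and irregular behavior of nonlinear GMRES. We know of no earlier theorem that gives failure from almost every starting point for generic matrices of arbitrary size.

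Our contributions are the following:

- **A sharp threshold.** For every stochastic matrix, MR fails on an open set as soon as $\gamma$ exceeds the threshold of [7] (Theorem 3). For generic chains and $\gamma$ near one, restarted GMRES fails near the stationary distribution for every restart length below the number of states (Theorem 4).
- **Almost sure failure.** This is the main result. For generic chains and $\gamma$ near one, MR fails for almost every cost vector (Theorem 9), and so does iPI with MR as inner solver (Corollary 10).
- **An exactly solvable class.** For rank-one chains we find the probability and the rate of convergence (Theorem 11).

Section 2 describes the setting. Section 3 treats failure on open sets and Section 4 failure almost everywhere. Section 5 is devoted to rank-one chains.

### 1.1 Notation

Throughout, $n\ge2$ and $e\in\mathbb R^n$ is the vector of ones. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\Lambda(A)$ for the spectrum of $A$, and $A_s=(A+A^\top)/2$. Stochastic means row-stochastic. The terms *null* and *almost every* refer to Lebesgue measure, on a Euclidean space or on the polytope of stochastic matrices. Arithmetic is exact.

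## 2 Policy Evaluation and the Minimal Residual Method

Consider an MDP with states $1,\dots,n$, finitely many actions, transition probabilities $P(j,a,j')$, stage costs $g(j,a)$ and discount factor $\gamma\in(0,1)$. A deterministic stationary policy $\pi$ has a transition matrix $P^\pi$ and a cost vector $g^\pi$. Its cost $V^\pi$ is the zero of
$$\Phi^\pi(\theta)=g^\pi-(I-\gamma P^\pi)\theta .$$
The optimal cost is $V^*=\min_\pi V^\pi$. A policy is *greedy* for $V$ if it minimizes $g^\pi+\gamma P^\pi V$ in every component. The optimal policies are those that are greedy for $V^*$.

Given $V_k$, iPI picks a greedy policy $\pi$ and applies an iterative solver to $\Phi^\pi(\theta)=0$, starting from $\theta_0=V_k$. It sets $V_{k+1}=\theta_i$ once $\|\Phi^\pi(\theta_i)\|_\infty\le\alpha\|\Phi^\pi(V_k)\|_\infty$, where $\alpha\in(0,1)$, or once an iteration cap is reached. As in [7], we call the method iMinRes-PI when the solver is MR.

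### 2.1 The Minimal Residual Iteration

Fix a policy and write $P=P^\pi$, $A=I-\gamma P$ and $r_i=\Phi^\pi(\theta_i)$. MR sets $\theta_{i+1}=\theta_i+\eta_ir_i$, so that
$$r_{i+1}=F(r_i):=(I-\eta_iA)r_i,\qquad \eta_i=\frac{r_i^\top Ar_i}{\|Ar_i\|^2},$$
with $F(0)=0$. The choice of $\eta_i$ gives
$$r_{i+1}^\top Ar_i=0,\qquad \|r_{i+1}\|^2=\|r_i\|^2-\eta_i^2\|Ar_i\|^2. \tag{1}$$

We say that the method *converges* if $\|r_i\|\to0$ and that it *stalls* otherwise. Since $r_0=g^\pi-A\theta_0$, a statement about almost every $r_0$ holds for almost every cost vector when $\theta_0$ is fixed, and for almost every $\theta_0$ when the cost is fixed.

Let $\gamma_s=1/\lambda_{\max}(P_s)$, so that $A_s$ is positive definite exactly when $\gamma<\gamma_s$. Since $e^\top P_se=\|e\|^2$, we have $\gamma_s\le1$. Equality forces $P_se=e$, that is, $P$ doubly stochastic. Since $e^\top Ae>0$, the matrix $A_s$ is indefinite for $\gamma\in(\gamma_s,1)$.

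### 2.2 Observable Chains

**Definition.** A stochastic matrix $P$ is *observable* if none of its eigenvectors $v\in\mathbb C^n$ satisfies $e^\top v=0$.

By the Hautus test [9], this is equivalent to linear independence of the rows $e^\top P^j$, $0\le j<n$.

**Lemma 1.** *An observable stochastic matrix has $1$ as a simple eigenvalue, hence a unique stationary distribution $\mu$, and it has $\gamma_s<1$. Almost every stochastic matrix is observable and has $\mu,P\mu,\dots,P^{n-1}\mu$ linearly independent.*

*Proof.* An eigenspace of dimension at least two contains a nonzero vector orthogonal to $e$. The eigenvalue $1$ is semisimple because the powers of $P$ are bounded, so it is simple. If $P$ were doubly stochastic, then $e^\perp$ would be invariant and its complexification would contain an eigenvector. Hence $\gamma_s<1$.

When $1$ is simple, $\mu$ is proportional to the diagonal of the adjugate of $I-P$. Both properties in the last claim therefore hold wherever two determinants, polynomial in $P$, are nonzero, and it suffices to give one example. Take the chain that moves from $j$ to $\max\{j-1,1\}$. For $0\le j<n$, the row $e^\top P^j$ has support $\{1,\dots,n-j\}$ and the column $P^j\mu$ has support $\{1,\dots,j+1\}$. Both families are independent. ∎

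## 3 Stalling on Open Sets

We treat MR together with GMRES($m$), the method restarted every $m$ steps. Put
$$Z(r)=[Ar,\dots,A^mr],\qquad \tilde Z(r)=[A^\top r,\dots,(A^\top)^mr],\qquad q(r)=Z(r)^\top r .$$
If $Z(r)$ has rank $m$, one restart cycle maps $r$ to
$$r_+=r-W(r)q(r),\qquad W=Z(Z^\top Z)^{-1}.$$
Since $r_+$ is orthogonal to the columns of $Z(r)$, we have $r_+^\top A^jr_+=r_+^\top A^j(r_+-r)$ for $1\le j\le m$. Therefore
$$q(r_+)=N(r)q(r),\qquad N(r)=-\tilde Z(r_+)^\top W(r). \tag{2}$$
These quantities are continuous in $(\gamma,r)$ wherever $Z$ has rank $m$, including at $\gamma=1$.

**Lemma 2.** *Suppose that $Z$ has rank $m$, $q=0$ and $\|N\|<1$ at a point $(\gamma^*,r^*)$ with $\gamma^*\in(0,1]$. Then GMRES($m$) stalls for all $(\gamma,r_0)$ close enough to $(\gamma^*,r^*)$.*

*Proof.* Choose $\varrho\in(0,\|r^*\|)$, $c<1$ and $C$ so that $Z$ has rank $m$, $\|N\|\le c$ and $\|W\|\le C$ whenever $|\gamma-\gamma^*|\le\varrho$ and $\|r-r^*\|\le\varrho$. Close enough to $(\gamma^*,r^*)$ we have
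$$\|r_0-r^*\|+\frac{C\|q(r_0)\|}{1-c}\le\varrho .$$
By induction and (2), the residual after $i$ cycles satisfies $\|q(r_i)\|\le c^i\|q(r_0)\|$ and $\|r_i-r^*\|\le\varrho$. Hence $\|r_i\|\ge\|r^*\|-\varrho>0$. ∎

The next theorem shows that attracting points of this kind appear as soon as $A_s$ becomes indefinite.

**Theorem 3 (sharp threshold).** *Consider any stochastic matrix $P$. If $\gamma<\gamma_s$, then MR converges for every $r_0$. If $\gamma_s<\gamma<1$, then MR stalls for every $r_0$ in a nonempty open cone.*

*Proof.* The first statement is the classical one [3, 13]. For the second, write $A=H+K$ with $H=A_s$, and let
$$S=A^\top A-AA^\top=2(HK-KH).$$
If $A$ were normal, the eigenvalues of $H$ would be the real parts of those of $A$, which are at least $1-\gamma$. Since $H$ is indefinite, $S\ne0$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $H$, with eigenvalues $\nu_j$. In this basis the symmetric matrix $S$ has zero diagonal. Since the $\nu_j$ take both signs, there are $c_1,\dots,c_n>0$ with $\sum_j\nu_jc_j^2=0$. Put $r=\sum_j\pm c_jv_j$ with independent fair signs. Then $r^\top Ar=0$ for all signs, while $r^\top Sr$ has mean zero and variance
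$$4\sum_{j<l}c_j^2c_l^2\,(v_j^\top Sv_l)^2>0 .$$

Some choice of signs therefore gives a vector $r^*$ with $q(r^*)=0$ and $\|A^\top r^*\|<\|Ar^*\|$. For $m=1$,
$$|N(r^*)|=\frac{|(A^\top r^*)^\top Ar^*|}{\|Ar^*\|^2}<1 .$$
Lemma 2 and the homogeneity of $F$ complete the proof. ∎

The argument applies to every real, nonsingular, nonnormal matrix with indefinite symmetric part. Moreover, the radius $\varrho$ in Lemma 2 can be taken arbitrarily small. Thus, for $\gamma>\gamma_s$ and every $\alpha<1$, there is an open set of initial residuals for which MR never passes the residual test of iPI.

Longer restart cycles do not remove the problem.

**Theorem 4 (all restart lengths).** *Consider a stochastic matrix $P$ with a stationary distribution $\mu$ such that $\mu,P\mu,\dots,P^m\mu$ are independent. There are $\gamma_1<1$ and an open cone containing $\mu$ on which GMRES($m$) stalls for every $\gamma\in(\gamma_1,1)$. For almost every $P$, this holds for all $m<n$.*

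*Proof.* Take $\gamma^*=1$ and $r^*=\mu$. The hypothesis implies that $Z(\mu)$ has rank $m$. Since $A^\top\mu=0$, we have $q(\mu)=0$ and $\tilde Z(\mu)=0$, and hence $N(\mu)=0$. Apply Lemma 2, homogeneity and Lemma 1. ∎

## 4 Stalling Almost Everywhere

We now show that for $\gamma$ near one, the initial residuals on which MR stalls have full measure.

A step of length $\eta$ multiplies the component of the residual along $e$ by $1-(1-\gamma)\eta$. Steps long enough to remove this component quickly occur only when the residual is nearly parallel to $e$. We first show that a convergent run must eventually keep away from that direction. We then show that bounded steps which remove the component along $e$ remove the other components faster. This would drive the residual toward the direction $e$ after all.

In this section $P$ is observable and $\gamma\in[1/2,1)$. The letter $C$ and the symbol $O(\cdot)$ involve constants that may change from line to line but depend only on $P$. Set $M=1+\|P\|\ge\|A\|$ and $h=1/(40M)$. For $r\ne0$ let $\omega(r)=\|Ar\|/\|r\|$. Along a run with nonzero residuals, write
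$$w_i=Ar_i,\qquad \omega_i=\omega(r_i),\qquad\text{so that}\qquad w_{i+1}=(I-\eta_iA)w_i .$$

### 4.1 Preliminary Estimates

The step sizes can have either sign. The following lemma controls a product of steps through their sum and their sum of squares.

**Lemma 5.** *Let $p(\zeta)=\prod_k(1-\eta_k\zeta)$ be a finite product with real $\eta_k$. Put $t=\sum_k\eta_k$ and $s=\sum_k\eta_k^2$. Then*
$$|p(\zeta)|\le\exp\left(-t\operatorname{Re}\zeta+\tfrac12s|\zeta|^2\right)\qquad\text{for all }\zeta\in\mathbb C. \tag{3}$$
*If $0<\rho\le2h$ and $\max\{|t|,\sqrt s\}\le\rho$, then $\|p(A)-I\|\le10M\rho\le1/2$, and*
$$p(A)=I-tA+\tfrac12(t^2-s)A^2+RA,\qquad\|R\|\le C\rho^3. \tag{4}$$

*Proof.* Inequality (3) follows from $|1-u|^2\le\exp(-2\operatorname{Re}u+|u|^2)$. On the circle $|\zeta|=1/\rho$ it gives $|p|\le\exp(3/2)<5$. By Cauchy's estimate, the coefficient of $\zeta^j$ in $p$ has modulus at most $5\rho^j$. The first three coefficients are $1$, $-t$ and $(t^2-s)/2$. Since $M\rho\le1/20$, the remaining claims follow by summing geometric series. ∎

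The next lemma shows that MR cannot jump from a large value of $\omega$ to a small one.

**Lemma 6.** *For all $r\neq0$ and $v$ in $\mathbb R^n$,*
$$|e^\top v|\le\sqrt n\,\frac{|r^\top v|}{\|r\|}+C\,\omega(r)\|v\|. \tag{5}$$
*Along a run with nonzero residuals,*
$$|e^\top w_i|\le C\omega_{i+1}\|w_i\|\qquad\text{and}\qquad\omega_i\le C\omega_{i+1}. \tag{6}$$

*Proof.* Write $r=(\mu^\top r)e+y$ with $y\in\mu^\perp$. The subspace $\mu^\perp$ is invariant under $A$. The restriction of $A$ to it is invertible for every $\gamma$ in the compact interval $[1/2,1]$. Since $Ay=(I-e\mu^\top)Ar$, we get $\|y\|\le C\|Ar\|$. The sine of the angle between the lines through $r$ and $e$ is thus at most $C\omega(r)$. Splitting $e$ into its orthogonal projection on $r$ and a remainder gives (5).

Taking $r=r_{i+1}$ and $v=w_i$ in (5), and using (1), gives the first part of (6).

For the second part, consider the function $\|(aI-bA)v\|+|e^\top v|$ on the compact set where $a^2+b^2=1$, $\|v\|=1$ and $\gamma\in[1/2,1]$. It is positive there, because a zero would give an eigenvector of $P$ orthogonal to $e$. Hence
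$$\|v\|\le C\left(\|(I-\eta A)v\|+|e^\top v|\right)\qquad\text{for all }\eta\in\mathbb R,\ v\in\mathbb R^n.$$
With $v=w_i$ and $\eta=\eta_i$, this yields
$$\|w_i\|\le C\left(\omega_{i+1}\|r_{i+1}\|+\omega_{i+1}\|w_i\|\right)\le C\omega_{i+1}\|r_i\| .\qquad∎$$

### 4.2 Repulsion from the Constant Direction

Note that $\omega(e)=1-\gamma$. The point of the following proposition is that its lower bound does not depend on $\gamma$.

**Proposition 7.** *There is $d>0$, depending only on $P$, with the following property. If MR converges and no residual is zero, then $\omega_i\ge d$ for all sufficiently large $i$.*

*Proof.* **Step 1: blocks.** For $i\le l$, define
$$\ell(i,l)=\max\left\{\Big|\sum_{k=i}^{l-1}\eta_k\Big|,\ \Big(\sum_{k=i}^{l-1}\eta_k^2\Big)^{1/2}\right\}.$$
Let $i_0=0$, and let $i_{b+1}$ be the least $l>i_b$ with $\ell(i_b,l)\ge h$. This index exists, since otherwise Lemma 5 would give $\|r_l\|\ge\|r_{i_b}\|/2$ for all $l\ge i_b$.

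Lemma 5, applied to both $r_{i_b}$ and $w_{i_b}$, gives
$$\tfrac13\le\omega_i/\omega_{i_b}\le3\qquad\text{for }i_b\le i<i_{b+1}. \tag{7}$$
We also have
$$\max\{\ell(i,i_b),\ \ell(i,i_{b+1})\}\ge h/2\qquad\text{for }i\le i_b. \tag{8}$$
Indeed, if the squares of the steps from $i_b$ to $i_{b+1}$ sum to at least $h^2$, then $\ell(i,i_{b+1})\ge h$. Otherwise the two signed sums in (8) differ by at least $h$.

Fix $i^*\ge i_n$, put $\delta=\omega_{i^*}$, and choose $B\ge n$ with $i_B\le i^*<i_{B+1}$. We want a lower bound on $\delta$, so we may assume $\delta^{3^{-n}}\le h/2$. Going backward through $n$ blocks with (7) and (6) gives
$$\omega_i\le C\delta\qquad\text{for }i_{B-n}\le i\le i_B. \tag{9}$$

**Step 2: an induction.** For $0\le j<n$, let $I_j=\{i: i_{B-n}\le i\le i_{B-1-j}\}$. We claim that
$$|e^\top A^jw_i|\le C\,\delta^{3^{-j}}\|w_i\|\qquad\text{for all }i\in I_j. \tag{10}$$
For $j=0$ this follows from (6) and (9).

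Let $j\ge1$, assume the claim for all smaller exponents, and put $\rho=\delta^{3^{-j}}\le h/2$. Then
$$|e^\top A^{j'}w_k|\le C\rho^3\|w_k\|\qquad\text{for }0\le j'<j,\ k\in I_{j-1}. \tag{11}$$
Fix $i\in I_j$ and rescale the run so that $\|w_i\|=1$. This changes neither the step sizes nor the $\omega_k$. We must show that $a=e^\top A^jw_i$ is $O(\rho)$.

Let $l>i$ be the least index with $\ell(i,l)\ge\rho$. By (8), $l\le i_{B-j}$, so all the indices from $i$ to $l$ lie in $I_{j-1}$. We distinguish two cases.

*Case 1: $|\eta_{l-1}|>\rho$.* Since $\ell(i,l-1)<\rho$, Lemma 5 gives $w_{l-1}=w_i+O(\rho)$. In particular $\|w_l\|\le C(1+|\eta_{l-1}|)$. By (11),
$$|\eta_{l-1}|\,|e^\top A^jw_{l-1}|=|e^\top A^{j-1}(w_{l-1}-w_l)|\le C\rho^3(1+|\eta_{l-1}|).$$
Thus $e^\top A^jw_{l-1}=O(\rho^2)$, and so $a=O(\rho)$.

*Case 2: $|\eta_{l-1}|\le\rho$.* Let $t$ and $s$ be the sum and the sum of squares of $\eta_i,\dots,\eta_{l-1}$. Then $\rho\le\max\{|t|,\sqrt s\}\le2\rho$. Lemma 5 gives $\|w_k\|\le3/2$ for $i\le k\le l$, and
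$$w_l=w_i-tAw_i+\tfrac12(t^2-s)A^2w_i+O(\rho^3). \tag{12}$$
Multiplying (12) by $e^\top A^{j-1}$ and using (11), we get
$$|ta|\le C\rho^2. \tag{13}$$
We also claim that
$$|(t^2-s)a|\le C\rho^3. \tag{14}$$
For $j\ge2$, this follows on multiplying (12) by $e^\top A^{j-2}$ and using (11).

For $j=1$, let $v=r_i-r_l$. By (4),
$$v=tw_i-\tfrac12(t^2-s)Aw_i+O(\rho^3).$$
In particular $\|v\|\le C$. By (1),
$$0\le2r_i^\top v=\|v\|^2+\sum_{k=i}^{l-1}\eta_k^2\|w_k\|^2\le C .$$
Since $\|r_i\|=1/\omega_i$, inequalities (5) and (9) give $|e^\top v|\le C\omega_i\le C\delta=C\rho^3$. Together with $e^\top w_i=O(\rho^3)$, this proves (14).

Finally, $\rho^2\le\max\{t^2,s\}\le t^2+|t^2-s|$. Hence (13) and (14) give $\rho^2|a|\le C\rho^3$. This completes the proof of (10).

**Step 3: observability.** The index $i_{B-n}$ belongs to every $I_j$. The matrix with rows $e^\top A^j$, $0\le j<n$, is invertible for every $\gamma\in[1/2,1]$, so its inverse has norm at most $C$. Therefore (10) implies $1\le C\delta^{3^{-(n-1)}}$. This bounds $\delta$ from below in terms of $P$ alone. ∎

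### 4.3 Almost Sure Stalling

One more lemma is needed to discard exceptional starting points.

**Lemma 8.** *If $\gamma_s<\gamma<1$, then the preimage under $F$ of a null set is null.*

*Proof.* The map $F$ is rational and is smooth away from the origin. It suffices to show that $\det DF$ is not identically zero, for then $F$ is a local diffeomorphism outside a closed null set. At a point $r\neq0$ with $r^\top Ar=0$,
$$DF(r)=I-\frac{Ar\,r^\top(A+A^\top)}{\|Ar\|^2},\qquad\det DF(r)=-\frac{r^\top A^2r}{\|Ar\|^2}.$$

Suppose that this determinant vanishes at all such points. Then the quadratic form of
$$Q=A^2-(1-\gamma)A=\gamma(I-P)A$$
vanishes at these points, and also at $e$. If $v^\top Av<0$, the plane spanned by $e$ and $v$ contains two lines on which $r^\top Ar=0$, and neither passes through $e$. The form of $Q$ vanishes on three lines of this plane, hence on all of it.

Such vectors $v$ form a nonempty open set, so $Q$ is skew-symmetric. From $Qe=0$ we get $e^\top Q=0$, and hence $e^\top P=e^\top$. Then $P_s$ is stochastic and $\gamma_s=1$, a contradiction. ∎

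**Theorem 9 (almost sure stalling).** *Consider an observable stochastic matrix $P$ with stationary distribution $\mu$. There is $\gamma_0(P)<1$ such that the following hold for every $\gamma\in(\gamma_0(P),1)$.*

*(a) If MR converges, then $\mu^\top r_i=0$ for some finite $i$.*

*(b) MR stalls for almost every $r_0\in\mathbb R^n$.*

*Proof.* Take $d$ from Proposition 7, and put
$$\varepsilon=1-\gamma,\qquad\sigma=\tfrac14\min\{1-\operatorname{Re}\lambda:\lambda\in\Lambda(P),\ \lambda\ne1\}>0 .$$
Choose $\gamma_0\in[\max\{1/2,\gamma_s\},1)$ so that every $\gamma\in(\gamma_0,1)$ satisfies
$$\varepsilon\le d/2\qquad\text{and}\qquad\varepsilon\,(2+8/d^2)<\sigma. \tag{15}$$

Write $r_i=x_ie+y_i$, with $x_i=\mu^\top r_i$ and $y_i\in\mu^\perp$. Then
$$x_{i+1}=(1-\varepsilon\eta_i)x_i,\qquad y_{i+1}=(I-\eta_iA)y_i .$$
Suppose that MR converges although $x_i\ne0$ for all $i$. By Proposition 7, after discarding finitely many steps we may assume $\omega_i\ge d$ for all $i$. Let $t_i=\sum_{k<i}\eta_k$ and $s_i=\sum_{k<i}\eta_k^2$.

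By (1), $\|r_{i+1}\|^2=(1-\eta_i^2\omega_i^2)\|r_i\|^2$. Hence $|\eta_i|\le1/d$ and $|\varepsilon\eta_i|\le1/2$. Using $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$, and $\|\mu\|\le1$, we obtain
$$|x_0|\exp(-\varepsilon t_i-\varepsilon^2s_i)\le|x_i|\le\|r_i\|\le\|r_0\|\exp(-d^2s_i/2).$$
Put $c=\log(\|r_0\|/|x_0|)$. Since $\varepsilon^2\le d^2/4$, it follows that
$$\varepsilon^2s_i\le\tfrac14d^2s_i\le\varepsilon t_i+c,\qquad|x_i|\ge|x_0|\exp(-2\varepsilon t_i-c). \tag{16}$$
As $x_i\to0$, we conclude that $t_i\to+\infty$.

The eigenvalues of $A$ on $\mu^\perp$ have real part at least $2\sigma$ and modulus less than $2$. Apply Cauchy's integral formula for this restriction on the boundary of $\{\operatorname{Re}\zeta\ge\sigma,\ |\zeta|\le2\}$. By (3), whenever $t_i\ge0$,
$$\|y_i\|\le C\exp(-\sigma t_i+2s_i)\|y_0\| .$$
Combining this with (16) and (15) gives, for a constant $c'$ independent of $i$,
$$\frac{\|y_i\|}{|x_i|}\le c'\exp\left(-\left(\sigma-\varepsilon(2+8/d^2)\right)t_i\right)\longrightarrow0 .$$
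Thus $r_i/x_i\to e$ and $\omega_i\to\varepsilon<d$. This contradiction proves (a).

By (a), the initial residuals that lead to convergence lie in $\bigcup_{i\ge0}F^{-i}(\mu^\perp)$. This set is null by Lemma 8, which proves (b). ∎

By Lemma 1, the theorem covers almost every stochastic matrix. Some hypothesis is necessary, since MR always converges when $P$ is doubly stochastic. The theorem is qualitative: the induction in Proposition 7 loses a cube root at each of its $n-1$ stages, so the resulting value of $1-\gamma_0$ is extremely small. Section 5 gives exact thresholds for one class of chains.

### 4.4 Consequences for Inexact Policy Iteration

An iteration cap guarantees that every inner loop ends. It does not restore convergence.

**Corollary 10.** *Consider transition probabilities for which every $P^\pi$ is observable, as is the case for almost all transition probabilities. Let $\max_\pi\gamma_0(P^\pi)<\gamma<1$ and fix any $V_0$. For almost every stage cost $g$, every run of iMinRes-PI from $V_0$ satisfies*
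$$\inf_k\|V_k-V^*\|>0,$$
*however the number of inner steps is chosen at each outer iteration.*

*Proof.* Let $\mu_\pi$ be the stationary distribution of $P^\pi$, and let $\Psi_\pi$ be the map $\theta_i\mapsto\theta_{i+1}$ of MR for the policy $\pi$. Call a pair $(g,\theta)$ *exceptional* if some finite, possibly empty, composition of these maps takes $\theta$ to a point $\theta'$ with $\mu_\pi^\top\Phi^\pi(\theta')=0$ for some $\pi$. The exceptional pairs form a Borel set.

Each $\Psi_\pi$ is affinely conjugate to the corresponding map $F$, and there are countably many compositions. By Lemma 8 and Fubini's theorem, the exceptional set is null.

For $U\in\mathbb R^n$, replace $\theta$ by $\theta-U$ and $g(j,a)$ by
$$g(j,a)-U(j)+\gamma\sum_{j'}P(j,a,j')U(j').$$
This standard shift leaves all residuals unchanged. The sections of the exceptional set at different values of $\theta$ are therefore translates of one another, so all of them are null. Hence $(g,V_0)$ is not exceptional for almost every $g$.

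For almost every $g$ the optimal policy $\pi^*$ is also unique. Otherwise
$$g(j,a)+\gamma\sum_{j'}P(j,a,j')V^\pi(j')=V^\pi(j)$$
for some $\pi$, $j$ and $a\ne\pi(j)$. This equation defines a hyperplane, because $V^\pi$ is linear in $g$ and does not involve $g(j,a)$.

Fix $g$ with both properties. For small $c>0$, the policy $\pi^*$ is the only greedy policy on the neighborhood $\mathcal U=\{\theta:\|\Phi^{\pi^*}(\theta)\|<c\}$ of $V^*$. No $V_k$ equals $V^*$, since $(g,V_0)$ is not exceptional. If no $V_k$ lies in $\mathcal U$, we are done. Otherwise, by (1), all later iterates remain in $\mathcal U$ and belong to a single MR run for $\pi^*$. That run stalls by Theorem 9(a). ∎

## 5 An Exactly Solvable Class

We now consider the fastest mixing chains, $P=e\mu^\top$, with $\mu$ not uniform. They are not observable when $n\ge3$, but every MR run stays in a plane and can be analyzed directly. Low-dimensional MR dynamics and their asymptotic rates have been examined before (see [1, 2, 4, 10]), and we make no claim of novelty for the planar reduction. The link between arcsine-distributed inverse step sizes and the Chebyshev rate is also known [12]. Our interest is in what these facts imply for policy evaluation.

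Let $u$ be the unit vector along the orthogonal projection of $r_0$ on $e^\perp$, and put
$$\beta=\gamma\sqrt n\,\mu^\top u,\qquad\Delta=4(1-\gamma)-\beta^2 .$$

**Theorem 11 (rank-one chains).** *For almost every $r_0$, the following hold. If $\Delta<0$, then MR stalls. If $\Delta>0$ and $n\ge3$, then MR converges and*
$$\lim_{i\to\infty}\|r_i\|^{1/i}=\left(\frac{2-\gamma-\sqrt\Delta}{2-\gamma+\sqrt\Delta}\right)^{1/2}. \tag{17}$$

*Proof.* The plane with orthonormal basis $(e/\sqrt n,u)$ is invariant. From now on $A$ denotes the restriction to it:
$$A=\begin{pmatrix}1-\gamma&-\beta\\0&1\end{pmatrix}=H+\kappa J,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\kappa=\beta/2 .$$
Here $H=A_s$ has trace $2-\gamma$ and determinant $\Delta/4$, and $\det A=\det H+\kappa^2$.

By (1), $r_{i+1}$ is parallel to $Gr_i$, where $G=JA=JH-\kappa I$. A nonzero residual is mapped to zero only if it is an eigenvector of $A$. After excluding countably many lines in the plane, we may therefore assume that all residuals are nonzero. From $(JH)^2=-(\det H)I$ we get $G^\top HG=(\det A)H$.

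Suppose that $\Delta<0$. The eigenvalues $-\kappa\pm\sqrt{-\det H}$ of $G$ have different moduli, and their product is $\det A$. Outside one further line,
$$\frac{r_i^\top Hr_i}{\|r_i\|^2}=\frac{(\det A)^i\,r_0^\top Hr_0}{\|G^ir_0\|^2}$$
tends to zero geometrically, and so does $\eta_i$. The positive factors $1-\eta_i^2\omega_i^2$ then have a positive product, so MR stalls.

Suppose that $\Delta>0$. Then $H$ is positive definite, and
$$H^{1/2}GH^{-1/2}=\sqrt{\det H}\,J-\kappa I$$
is a multiple of a rotation by an angle $\vartheta$ with $\cos^2\vartheta=\beta^2/(4(1-\gamma))$. Since $n\ge3$, the rotation is irrational for almost every $u$.

The number $1/\eta_i$ is the Rayleigh quotient of $H^{-1/2}A^\top AH^{-1/2}$ at $H^{1/2}r_i$. The eigenvalues $z_-<z_+$ of this matrix are those of $AH^{-1}A^\top=(\det A/\det H)H$. Thus
$$1/\eta_i=z(\varphi+2i\vartheta),\qquad z(\psi)=\tfrac12(z_++z_-)+\tfrac12(z_+-z_-)\cos\psi ,$$
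where the phase $\varphi$ is determined by $r_0$. Each eigenvalue $\lambda$ of $A$ is a value of this Rayleigh quotient, so $\lambda\in[z_-,z_+]$. By Jensen's formula, the means of $\log|z-\lambda|$ and $\log z$ over a period are, respectively,
$$\log\frac{z_+-z_-}{4}\qquad\text{and}\qquad\log\frac{(\sqrt{z_+}+\sqrt{z_-})^2}{4}.$$

Step $i$ multiplies the component of the residual along the eigenvector for $\lambda$ by $1-\lambda\eta_i$. By Birkhoff's ergodic theorem, for almost every $\varphi$ both components decay with the asymptotic factor
$$\frac{\sqrt{z_+}-\sqrt{z_-}}{\sqrt{z_+}+\sqrt{z_-}}=\left(\frac{\operatorname{tr}H-2\sqrt{\det H}}{\operatorname{tr}H+2\sqrt{\det H}}\right)^{1/2}.$$
This is (17). In both cases, Fubini's theorem over $u$ shows that the excluded residuals form a null set. ∎

For example, take two states and $\mu=(1,0)^\top$. Then $\beta^2=\gamma^2$, so MR stalls for almost every cost as soon as $\gamma>2\sqrt2-2\approx0.83$.

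For $n\ge3$, let $r_0$ have independent Gaussian entries with a common mean and variance, and put
$$\tau=\frac{4(1-\gamma)}{\gamma^2\,(n\|\mu\|^2-1)} .$$
The vector $u$ is uniform on the unit sphere of $e^\perp$. Theorem 11 therefore gives
$$\Pr(\text{MR converges})=\Pr(\xi^2<\tau),$$
where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Positive definiteness is lost at $\tau=1$. However, $\sqrt n\,\xi$ is asymptotically standard normal. As $n\to\infty$, the probability of convergence tends to one if $n\tau\to\infty$, and to zero if $n\tau\to0$.

There is thus a range $1/n\ll\tau<1$ in which the classical condition fails but a random test almost always succeeds. In that range, as $\gamma\to1$, the factor (17) is typically $1-(2+o(1))\sqrt{1-\gamma}$, much better than the factor $\gamma$ of value iteration. This agrees qualitatively with two observations in [7]: convergence beyond the threshold, and rates far better than the classical bound. We do not claim a quantitative prediction for the test problems used there.

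## 6 Conclusions

For policy evaluation, the loss of positive definiteness marks exactly the discount factor beyond which MR fails on open sets of costs. For generic chains and discount factors close to one, it fails for almost all costs, and neither a smaller stopping parameter nor an iteration cap rescues iPI. MR should therefore be used with a safeguard, in the spirit of those used for accelerated value iteration [5]. One option is to take a value iteration step whenever it gives a smaller residual in the infinity norm, which makes the inner residual contract by the factor $\gamma$.

Two questions remain open. One is the true size of $1-\gamma_0(P)$ for typical chains. The other is whether the open set in Theorem 4 can be replaced by a set of full measure when $2\le m<n$.
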